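# Learning Bayesian networks by constrained hill climbing: Progressive restriction of the neighborhood can cost exponentially many iterations

Claude

*Autonomous unpublished manuscript*

**Abstract** Constrained hill climbing (CHC) speeds up Bayesian network learning by forbidding every pair of variables that it has once found conditionally independent. A forbidden arc may be needed later, so the search is iterated with the prohibitions cleared. Two iterations have been claimed to guarantee a minimal I-map under faithfulness. We ask what the restriction can cost in the worst case. We construct positive faithful distributions on $n$ binary variables for which, in the large-sample limit and from the empty graph, none of the first $2^{n/12}$ iterations ends in an I-map. On the same data, unconstrained hill climbing returns a minimal I-map after $O(n^2)$ moves. Thus no polynomial number of iterations gives the guarantee, and the restriction can make the search exponentially slower. We also show that $O(n^2)$ iterations suffice if deletions are postponed.

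## 1 Introduction

Hill climbing (HC) over directed acyclic graphs (DAGs) is a standard way to learn a Bayesian network. Each step examines quadratically many neighbors, and there are two main ways to reduce this number:

- *Restriction in advance.* Candidate adjacencies are estimated first, and the search is confined to them (Tsamardinos et al, 2006).
- *Progressive restriction.* The score differences computed during the search are reused as independence tests, and pairs found independent are discarded. This is the CHC algorithm (Gámez and Puerta, 2005).

Gámez, Mateo and Puerta (2011), cited below as GMP, showed that one run of CHC may fail to return an I-map. They studied three remedies: following CHC by HC (CHC\*), repeating CHC until nothing changes (iCHC), and running it exactly twice (2iCHC). Their Proposition 6 states that 2iCHC returns a minimal I-map. A later one-iteration algorithm (Gámez et al, 2012) manages its prohibitions differently and is not analyzed here.

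The closest negative result we know is due to Nandy et al (2018). They showed that greedy search confined to the true skeleton can be inconsistent, and repaired greedy equivalence search by relaxing the restriction adaptively. Their examples concern a restriction that is never lifted. For valued constraint problems, exponentially long ascents are known (Cohen et al, 2020; Kaznatcheev and Volgering, 2026), and we borrow from that literature the idea of making a greedy search count in binary. We also use the fact that parity dependences are invisible to single-arc search (Xiang et al, 1996).

Our question is whether progressive restriction can turn an easy search into a hard one. We show that it can. In our instances HC is fast, whereas iCHC needs exponentially many iterations to reach any I-map. In particular, Proposition 6 of GMP is false.

Sections 2 and 3 fix the notation, the algorithms and the asymptotic setting. Section 4 states the main result and gives the construction, which Section 5 analyzes. Section 6 proves the guarantees that remain, and Section 7 concludes.

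## 2 Preliminaries

Let $p$ be a distribution on a set $\mathbf V$ of $n$ binary variables. We write $x\perp x'\mid S$ for conditional independence. Entropy $H$ and mutual information $I$ are measured in bits.

**Definition 1** A DAG $\mathcal G$ is an *I-map* of $p$ if all its d-separations are independences of $p$. It is *minimal* if deleting any arc destroys this property. The distribution is *faithful* to $\mathcal G$ if its independences are exactly the d-separations of $\mathcal G$.

Faithful distributions satisfy *composition*: $x\perp Y\mid S$ and $x\perp Y'\mid S$ imply $x\perp Y\cup Y'\mid S$.

**Definition 2** A *move* is an addition, deletion or reversal of an arc that preserves acyclicity. Its *gain* is the change it causes in
$$\ell(\mathcal G)=-\sum_x H(x\mid Pa_{\mathcal G}(x)).$$

We have $\ell(\mathcal G)\le -H(\mathbf V)$, with equality exactly for I-maps. Adding $x\to x'$ has gain $I(x;x'\mid Pa(x'))$, and a deletion never has positive gain. An arc $x\to x'$ is *covered* if $Pa(x')=Pa(x)\cup\{x\}$.

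## 3 Constrained local search and its asymptotic behavior

The metric $f$ is BIC or BDeu, computed from $m$ independent samples. The *difference* of a move is the change it causes in $f$. HC repeatedly applies the move with the largest positive difference.

CHC (GMP, Algorithm 2) does the same, but keeps a set of forbidden pairs, initially empty. A pair becomes forbidden when adding an arc between its members is found to lower $f$, or deleting one is found to raise $f$. This includes the two halves of a reversal. Additions between forbidden pairs are no longer evaluated. An *iteration* is one run of CHC, started from the previous output.

For a fixed positive $p$, both metrics are score equivalent and locally consistent (Chickering, 2002). Also, $f/m$ converges to a positive multiple of $\ell$. As there are finitely many DAGs, the following hold simultaneously with probability tending to one as $m\to\infty$.

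1. Adding $x\to x'$ has negative difference if $x\perp x'\mid Pa(x')$, and positive difference otherwise.
2. A larger gain gives a larger difference, and a nonzero gain has the same sign as its difference.
3. Reversing a covered arc has difference zero.

We work on this event throughout. If $Pa(x)=Pa(x')$, the two additions between $x$ and $x'$ tie exactly. As is common in implementations, a fixed order of the variables resolves this tie: the arc from the earlier variable is preferred. Other ties, and the order in which neighbors are evaluated, may be arbitrary.

## 4 How many iterations does CHC need?

**Proposition 1** *For every sufficiently large $n$ there is a positive distribution on $n$ ordered binary variables, faithful to a DAG, with the following property. If the algorithms start from the empty graph, then with probability tending to one as $m\to\infty$:*

*(a) none of the first $\lceil 2^{n/12}\rceil$ iterations of iCHC ends in an I-map, and these iterations score at least $2^{n/12}$ distinct families;*

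*(b) HC and CHC\* return a minimal I-map after $O(n^2)$ moves.*

The second part of (a) shows that caching scores does not remove the slowdown.

The idea is as follows. One variable, the *walker*, travels back and forth in the topological order by arc reversals. Its parent set stores two binary counters. During each trip, every counter variable is at some point independent of the walker, so all missing counter arcs become forbidden. The next iteration can add only four arcs before a more profitable reversal starts the next trip.

### 4.1 The target graph

Put $k=\lceil n/12\rceil+2$ and $r=n-10k-5$, so that $r=2k-O(1)$. The variables are:

- *selectors* $C=\{c_1,\dots,c_r\}$;
- *memory variables* $Q=\{q_1,\dots,q_{4k+1}\}$, divided into *blocks*: a singleton $\{o\}$ and pairs $A_0,\dots,A_{k-1},B_0,\dots,B_{k-1}$;
- *spacers* $g_1,\dots,g_{4k+1}$;
- the *track* $(T_1,\dots,T_{2k+2})=(y_0,\dots,y_{k-1},\,t,\,u,\,z_{k-1},\dots,z_0)$;
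- the *walker* $v$.

Let $W=\mathbf V\setminus C$. The letters $a$ and $b$ denote members of some $A_i$ and some $B_i$, respectively.

In the target graph $\mathcal G^*$, the selectors are roots and are parents of all of $W$. The variables
$$g_1,\dots,g_{4k+1},\ y_0,\dots,y_{k-1},\ u,\ v,\ t,\ z_{k-1},\dots,z_0$$
form a complete DAG in this order. The two members of each $A_i$ and of each $B_i$ are joined by an arc. Every spacer is a parent of every memory variable. The remaining arcs are given in the table, for each member of the block.

| Block | Further parents | Children outside the block |
|---|---|---|
| $\{o\}$ | $y_0$ | none |
| $A_i$ | $y_0,\dots,y_i$ | $t,z_{k-1},\dots,z_0$ |
| $B_i$ | $y_0,\dots,y_{k-1},u$ | $z_i,\dots,z_0$ |

The graph is acyclic, since $Q$ can be placed between $v$ and $t$. The descendants of a block are exactly its listed children, so the Markov property gives:

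**(S)** If $q$ is in a block, $x$ is outside it, $S$ contains the outside parents of the block, and $S\cup\{x\}$ contains none of its listed children, then $q\perp x\mid S$.

### 4.2 The graphs visited by the search

**Definition 3** For a *position* $0\le j\le 2k+2$ and a set $M\subseteq Q$, order $W$ as
$$q_1,g_1,\dots,q_{4k+1},g_{4k+1},\ T_1,\dots,T_j,\ v,\ T_{j+1},\dots,T_{2k+2}.$$
In the *state* $\mathcal G(j,M)$ the selectors are roots. Each variable of $W$ has as parents all selectors and all its predecessors, with three exceptions:

- $o$ is not a parent of $T_2,\dots,T_{2k+2}$;
- for $l>i$, no member of $A_i$ is a parent of $y_l$, and no member of $B_i$ is a parent of $z_l$;
- the parents of $v$ in $Q$ are exactly $M$.

We name the positions $L_\nu=\nu$ for $0\le\nu\le k$ and $R_\nu=2k+2-\nu$ for $0\le\nu\le k+1$. From left to right they are
$$L_0,L_1,\dots,L_k,\ R_{k+1},R_k,\dots,R_0 .$$
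A *shift* reverses the arc between $v$ and an adjacent track variable in the order. It changes $j$ by one and preserves $M$.

We call $A_i$ *hidden* at $L_\nu$, and $B_i$ *hidden* at $R_\nu$, when $i<\nu\le k$. The variable $o$ is hidden at every position $j\ge1$. All other memory variables are *visible*.

By (S), applied to the omitted parents one at a time, $\mathcal G(j,Q)$ is an I-map of every distribution that factorizes over $\mathcal G^*$. For such distributions,
$$\ell(\mathcal G(j,M))=-H(\mathbf V)-I(v;Q\setminus M\mid Pa(v)).\tag{1}$$

**Proposition 2** *Let $p$ be positive and faithful to $\mathcal G^*$. In a state with $j\ge1$, a memory variable $q$ satisfies $q\perp v\mid Pa(v)\setminus\{q\}$ exactly when it is hidden. Every move with positive difference is a shift, an addition $q\to v$ with $q$ visible, or a deletion of $q\to v$ with $q$ hidden.*

*Proof* For hidden variables the independence is (S). For a visible variable, one of the following paths is active:
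$$a\leftarrow y_i\to v,\qquad a\to t\leftarrow v,\qquad b\leftarrow u\to v,\qquad b\to z_i\leftarrow v.$$
It remains to exclude the other moves. Note that consecutive variables in the order form a directed path through $W$.

*Additions.* The other possible additions join two selectors, or restore an arc omitted under the first two exceptions of Definition 3. Their endpoints are independent given the parents of the head.

*Deletions.* Apart from the arcs from $M$ to $v$, the only arcs whose endpoints can be nonadjacent in $\mathcal G^*$ are
$$q\to q'\ \ (q,q'\in Q),\qquad b\to t,\qquad a\to u.\tag{2}$$
Given the other parents of the head, the respective paths $q\leftarrow y_0\to q'$, $b\leftarrow u\to t$ and $a\to t\leftarrow u$ are active. So none of the arcs under consideration can be deleted with profit.

*Reversals.* Only the arcs $c_i\to q_1$ and the arcs between consecutive variables are reversible. Such an arc $x\to x'$ not involving $v$ is either covered or of one of two kinds.

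- It is $y_l\to y_{l+1}$ or $u\to z_{k-1}$. Then $Pa(x')=S\cup\{x\}$ and $Pa(x)=S\cup D$, where $D\perp x'\mid S,x$ by (S). By the chain rule the gain is $-I(D;x'\mid S)$. This is negative, because in $\mathcal G^*$ the variable $x$ is a common parent of $x'$ and a member of $D$.
- It is $y_{k-1}\to t$, $z_{l+1}\to z_l$ or $c_i\to q_1$. Then $Pa(x)=S$ and $Pa(x')=S\cup D\cup\{x\}$, where $D\perp x\mid S$. The gain is $-I(D;x\mid S,x')$. This is negative, because in $\mathcal G^*$ the variable $x'$ is a common child of $x$ and a member of $D$. □

### 4.3 The distribution

The distribution will be a mixture whose component is determined by the selectors. A *component* is the uniform distribution on the solutions in $\{0,1\}^W$ of some linear equations modulo 2. All our components have uniform one-variable marginals.

For a position $j$ and a nonempty subset $P$ of a block, the *counter component* $[j,P]$ is defined by
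$$\sum_{q\in P}q=v+T_1+\dots+T_j,\qquad T_l=v\quad(l>j).$$

**Proposition 3** *Under $[j,P]$, the value of $I(v;Q\setminus M\mid Pa(v)\cap W)$ in $\mathcal G(j',M)$ is $1$ if $j'=j$ and $P\not\subseteq M$, and $0$ otherwise. The component factorizes over the subgraph of $\mathcal G^*$ on $W$ in these cases:*

1. *$j=L_0$ and $P=\{o\}$;*
2. *$j=L_\nu$, and $P$ is contained in $A_\nu$ or in some $B_i$;*
3. *$j=R_\nu$, and $P$ is contained in $B_\nu$ or in some $A_i$.*

*Proof* If $j'>j$, then $v$ equals its parent $T_{j+1}$. If $j'<j$, then $T_j$ is not observed, and $v$ is independent of $Q$ and its parents jointly. If $j'=j$, then given its parents on the track, $v$ is the parity of $P$ plus a constant. This proves the first claim.

For the factorization, generate the variables in a topological order of $\mathcal G^*$. The variables $v,T_{j+1},T_{j+2},\dots$ form a clique. Let the first of them be uniform and let the others copy it. It remains to find a further variable that can solve the parity equation from its parents; all other variables are then uniform.

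In cases 1 and 2 take the last member of $P$. Its parents include the rest of $P$, the variables $y_0,\dots,y_{\nu-1}$, and a copy of $v$, namely $y_\nu$ or $u$. In case 3 take $z_\nu$ if $\nu<k$, and $t$ if $\nu\in\{k,k+1\}$. □

For $0\le i<k$, let $\alpha_i$ and $\beta_i$ indicate $A_i\subseteq M$ and $B_i\subseteq M$. The two counters are $\alpha=\sum_i2^i\alpha_i$ and $\beta=\sum_i2^i\beta_i$. For $i\ge k$ set $A_i=B_i=\emptyset$ and $\alpha_i=0$. Put $K=100k^2$, $N=2^kK$, and
$$\lambda_\mu=20\sum_{1\le i<\mu}(1-\beta_i)-10-20k\beta_0,\qquad
\rho_\mu=20\sum_{1\le i<\mu}\alpha_i-10-20k\alpha_0 .$$
To the states with $j\ge1$ and $\alpha_{k-1}=\beta_{k-1}=0$ we assign the costs
$$E(L_\nu,M)=N-K\beta-\sum_{\mu=\nu+1}^{k}\lambda_\mu+2|A_\nu\setminus M|+|B_0\setminus M|,\tag{3}$$
$$E(R_\nu,M)=N-K(\alpha-1)-10(1-2\alpha_0)-\sum_{\mu=\nu+1}^{k+1}\rho_\mu+2|B_\nu\setminus M|+|A_0\setminus M|.\tag{4}$$

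These costs are nonnegative integer combinations of the indicators supplied by Proposition 3:

- The last two terms of each formula come from singletons $P$.
- Expand the rest of (3) in the quantities $1-\beta_i$, and the rest of (4) in the quantities $1-\alpha_i$, for $i\le k-2$. Each coefficient is at least $K-20k(k+1)-20>0$.
- The constant term is at least $N-2^{k-1}K-K>0$. It is supplied by $P=B_{k-1}$ in (3) and by $P=A_{k-1}$ in (4).

Give the counter components these weights. Give $[L_0,\{o\}]$ a weight one larger than their sum. The total is $O(k^32^k)$.

Further components will lead the search from the empty graph to $\mathcal G(R_0,\emptyset)$. Let $w_1,\dots,w_s$ be the order of $W$ in that state. The order used for ties is $c_1,\dots,c_r,w_1,\dots,w_s$. The *copy component* on a set makes its members equal. We use three tiers.

- *Tier 1.* The copy on each $\{w_i,w_{i+1}\}$ has $3(s-i)$ units of weight. The copy on each $\{w_{i-1},w_i,w_{i+1}\}$ has one unit.
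- *Tier 2.* The copies on all sets $\{q,q',y_0\}$ and $\{b,t,u\}$, and all components $t=a+u$, have one unit each.
- *Tier 3.* The copy on each pair in $W$ that is adjacent in $\mathcal G^*$ has one unit.

The unit of a tier is one more than twice the total weight of the later tiers and the counter components. The total of all weights is then $2^kk^{O(1)}$.

These components also factorize over $\mathcal G^*$: each copied set has a member that is a parent of the others, and $a,u$ are parents of $t$. None of them involves both $v$ and a memory variable, so they contribute nothing to the information in (1).

Define $p_0$ as follows. The selectors are independent and uniform. Each component is assigned as many values of $C$ as its weight, and given such a value, $W$ follows that component. Let $\mathcal R$ be the set of assigned values, and put $\theta=1/(32r^2)$. For large $n$,
$$\delta:=|\mathcal R|2^{-r}\le\theta^2/256.\tag{5}$$
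Given a value outside $\mathcal R$, the variables of $W$ are independent. In $\pm1$ coding, each has mean $\theta(c_1+\dots+c_r)$.

The distribution $p_0$ factorizes over $\mathcal G^*$. For any DAG, the discrete parameters that give unfaithful distributions have Lebesgue measure zero (Meek, 1995). By continuity we can therefore fix a positive $p$, faithful to $\mathcal G^*$, under which every gain is within $2^{-r}/4$ of its value under $p_0$.

## 5 The behavior of the algorithms

**Proposition 4** *From the empty graph, both HC and the first iteration of CHC reach $\mathcal G(R_0,\emptyset)$ by additions only.*

The proof is in the appendix. The selector arcs are added first. Tier 1 then builds the path $w_1\to\dots\to w_s$, and tiers 2 and 3 supply the other arcs.

### 5.1 Iterated CHC counts

In this section gains are multiplied by $2^r$. By (1) and Proposition 3, the gain of a move between states covered by (3) and (4) is the decrease in $E$, up to an error of $1/4$.

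The last two terms of each formula have a sum between $0$ and $6$. Ignoring them gives the following *slopes*; opposite shifts have opposite slopes.

| Shift | Slope |
|---|---|
| $L_\nu\to L_{\nu-1}$, $\nu\ge2$ | $\lambda_\nu$ |
| $L_k\to R_{k+1}$ | $K(\alpha-\beta-1)+10(1-2\alpha_0)$ |
| $R_\nu\to R_{\nu-1}$ | $\rho_\nu$ |

Every slope is an odd multiple of $10$. Hence the gain of a shift has the sign of its slope and absolute value greater than $3$. The shift to $L_0$ has negative gain whenever $o\notin M$.

If $M$ is a union of pairs $A_i,B_i$, a single addition changes neither counter, so its gain is less than $3$. In such a state *a shift with positive slope beats every addition and deletion*.

Let $e(h)$ be the exponent of $2$ in $h$.

**Proposition 5** *For $1\le h\le2^{k-2}$, iteration $h$ ends in a state in which $M$ is a union of pairs $A_i,B_i$, and:*

- *for odd $h$, the position is $L_\nu$ with $\nu=e(h+1)$, and $(\alpha,\beta)=(h+1-2^\nu,\ h-1)$;*
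- *for even $h$, the position is $R_\nu$ with $\nu=e(h)$, and $(\alpha,\beta)=(h,\ h-2^\nu)$.*

*Proof* By Proposition 2 we need only consider shifts and changes of $M$. The states visited below have no member of $A_{k-1}\cup B_{k-1}$ in $M$, so (3) and (4) apply to them and to their neighbors with $j\ge1$. All stopping positions have $1\le\nu\le k-2$.

Two facts will be used repeatedly. First, after a shift has been applied, undoing it has negative gain. Second, if the walker visits both $L_k$ and $R_k$ with the same $M$, then every missing arc $q\to v$ is forbidden for the rest of the iteration. This holds because every $q$ is hidden at one of these two positions.

*The first iteration.* By Proposition 4 we may start at $R_0$ with $\alpha=\beta=0$. Every $\rho_\mu$ equals $-10$, the central slope is $10-K$, and $\lambda_\mu>0$ for $\mu\ge2$. So the walker travels left to $L_1$. There both shifts have negative gain, all additions to $M$ are forbidden, and $M$ is empty. The iteration ends.

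*Even $h$.* Put $\nu=e(h)$. The iteration starts at $L_\nu$ with $\alpha=h-2^\nu$ and $\beta=h-2$. Thus $\alpha_\nu=0$, $\beta_0=\beta_\nu=0$, and $\beta_i=1$ for $1\le i<\nu$. It follows that $\lambda_\nu=-10$ and $\lambda_{\nu+1}=10$. Both shifts therefore have negative gain as long as $\beta$ is unchanged.

The pairs $A_\nu$ and $B_0$ are visible, so they are not forbidden here. Up to the error $1/4$, adding a member of $A_\nu$ gains $2$, adding a first member of $B_0$ gains $1$, and other additions gain $0$. The search adds both members of $A_\nu$ and then one member of $B_0$. The other member of $B_0$ now gains at least $1$, up to the same error, and is added next. Now $(\alpha,\beta)=(h,h-1)$.

Since $\beta_0=1$, every $\lambda_\mu$ is negative. The central slope is $10$. The lowest nonzero bit of $\alpha$ is bit $\nu$, so $\rho_\mu>0$ for $\mu>\nu$, while $\rho_\nu=-10$. The walker therefore travels right, through $L_k$ and $R_k$, and stops at $R_\nu$.

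All additions to $M$ are now forbidden. The only improving moves delete the hidden parents, which are the members of $B_0,\dots,B_{\nu-1}$. These deletions do not affect the slopes at $R_\nu$, which depend only on $\alpha$. The iteration ends with $\beta=(h-1)-(2^\nu-1)=h-2^\nu$.

*Odd $h\ge3$.* Put $\nu'=e(h-1)$. The iteration starts at $R_{\nu'}$ with $\alpha=h-1$ and $\beta=h-1-2^{\nu'}$. Both shifts have negative gain as long as $\alpha$ is unchanged. By (4), exactly as above, the search adds $B_{\nu'}$ and then $A_0$. Again $(\alpha,\beta)=(h,h-1)$.

Since $\alpha_0=1$, every $\rho_\mu$ is negative, and the central slope is $-10$. We have $\beta_0=0$, and the least $i\ge1$ with $\beta_i=0$ is $\nu=e(h+1)$. So $\lambda_\mu>0$ for $\mu>\nu$, while $\lambda_\nu=-10$. The walker travels left, through $R_k$ and $L_k$, and stops at $L_\nu$.

All additions to $M$ are forbidden, and the slopes at $L_\nu$ depend only on $\beta$. The search deletes $A_0,\dots,A_{\nu-1}$ and ends with $\alpha=h+1-2^\nu$. □

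*Example 1* The first five iterations are as follows.

| Iteration | Added to $M$ | Trip | Deleted from $M$ | Final $(\alpha,\beta)$ |
|---|---|---|---|---|
| 1 | none | $R_0$ to $L_1$ | none | $(0,0)$ |
| 2 | $A_1,B_0$ | $L_1$ to $R_1$ | $B_0$ | $(2,0)$ |
| 3 | $B_1,A_0$ | $R_1$ to $L_2$ | $A_0,A_1$ | $(0,2)$ |
| 4 | $A_2,B_0$ | $L_2$ to $R_2$ | $B_0,B_1$ | $(4,0)$ |
| 5 | $B_2,A_0$ | $R_2$ to $L_1$ | $A_0$ | $(4,4)$ |

The second iteration shows where the argument for 2iCHC fails. The proof of GMP's Proposition 8 assumes that a true v-structure, once found, cannot be destroyed by an improving move. For $a\notin M$, the true v-structure $a\to t\leftarrow v$ is present at $L_k$, where the pair $\{a,v\}$ is forbidden. The next shift destroys it and improves the score.

*Proof of Proposition 1(a)* In each final state of Proposition 5, either $A_{k-1}$ or $B_{k-1}$ is visible and disjoint from $M$. By Proposition 2 and (1), the state is not an I-map. Each of these iterations improves the score, so iCHC continues. The first iteration scores a family of $v$ with $\alpha=0$, and iteration $h\ge2$ scores one with $\alpha=h$. Finally, $2^{k-2}\ge\lceil2^{n/12}\rceil$. □

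### 5.2 Unconstrained hill climbing is fast

*Proof of Proposition 1(b)* After $O(n^2)$ moves, HC is at $\mathcal G(R_0,\emptyset)$, and the unconstrained phase of CHC\* starts at $\mathcal G(L_1,\emptyset)$. From either state the search remains among states with $j\ge1$ and $o\notin M$. This follows from Proposition 2, since $o$ is hidden and the weight of $[L_0,\{o\}]$ excludes $L_0$.

A deletion is chosen only if no addition has positive gain. With no forbidden pairs, this means that $M$ contains every visible variable, so the graph is an I-map. Accepted moves never have negative gain. The graph therefore remains an I-map, and no further addition is accepted.

Thus all additions precede all deletions, and there are at most $4k$ of each. While $M$ is fixed, no position is visited twice. This gives $O(k^2)$ further moves. At the end, $M$ contains every visible variable and no arc can be deleted with zero gain, so the output is a minimal I-map. □

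## 6 What does iterated CHC guarantee?

GMP's Proposition 5 states that iCHC, run to completion, returns a minimal I-map. This is true, but its proof needs a supplement. It identifies the first step of CHC with that of HC. However, CHC may skip an improving addition because it has just rejected the opposite arc.

The next statement closes this gap. It is standard when the tested directions all follow one topological order (see Sadeghi and Wermuth, 2016). Here they are arbitrary.

**Proposition 6** *Let $p$ satisfy composition. Suppose that each nonadjacent pair of $\mathcal G$ can be written as $x,x'$ so that adding $x\to x'$ preserves acyclicity and $x\perp x'\mid Pa(x')$. Then $\mathcal G$ is an I-map of $p$.*

*Proof* We show by induction that the marginal on each ancestral set $S$ factorizes over the subgraph on $S$. It suffices to find a sink of that subgraph which is independent of its nonparents in $S$, given its parents.

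If there is only one sink $x'$, all other members of $S$ are its ancestors. The hypothesis then applies in the direction of $x'$, and composition gives the claim.

Otherwise take two sinks, named so that $x\perp x'\mid Pa(x')$. By induction on $S\setminus\{x\}$, the variable $x'$ is independent of its other nonparents in $S$, given $Pa(x')$. Composition completes the step. □

**Proposition 7** *For a positive faithful $p$, in the large-sample limit, iCHC returns a minimal I-map. So does the variant that runs iCHC without deletions and then applies improving deletions until none is left. This variant uses at most $\binom n2+2$ iterations.*

*Proof* The last iteration makes no move. For every nonadjacent pair it therefore evaluates and rejects at least one addition. By Proposition 6 the graph is an I-map. Improving deletions preserve this property, and an I-map with no improving deletion is minimal.

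Reversals are never forbidden, so every iteration other than the first and the last starts with an addition. Without deletions there are at most $\binom n2$ additions. □

Deletions are not forbidden either, so in the original iCHC each of these intermediate iterations also starts with an addition. If every nonzero conditional mutual information is at least $\gamma$, there are consequently at most $2+n/\gamma$ iterations, because $-n\le\ell\le0$. Exponentially weak dependences are thus unavoidable in any example satisfying Proposition 1(a).

## 7 Conclusions

We have shown that progressive restriction of the neighborhood can turn a search of $O(n^2)$ moves into one of $2^{\Omega(n)}$ iterations. This happens with binary variables, a positive faithful distribution, the standard metrics and the empty starting graph. Hence 2iCHC has no I-map guarantee, and replacing two by any polynomial in $n$ does not provide one. The guarantee holds for iCHC run to completion, and postponing deletions bounds its number of iterations quadratically.

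These are worst-case results on dense networks, and they do not contradict the speedups that GMP measured on benchmarks. Two questions remain open. The first is whether the lower bound holds for target graphs of bounded degree. The second is where the true worst case lies between $2^{\Omega(n)}$ and the bound $2^{O(n^2)}$ given by the number of DAGs.

## A Proof of Proposition 4

We first follow HC, and then check that CHC never forbids an addition that is needed. Numerical estimates are made under $p_0$. Every gap used is at least $2^{-r}$ bits, and so survives the passage to $p$.

**The selector arcs.** Suppose that all present arcs go from $C$ to $W$ and that some such arc is missing. In this step we use $\pm1$ coding and natural logarithms.

Let $x\in W$ and $S\subseteq C\setminus\{c_i\}$. Components have uniform marginals, so $\mathbb E[x\mid C]$ differs from $\theta\sum_l c_l$ by at most $\theta r\sqrt\delta$ in $L^2$. The operator $\mathbb E[\,\cdot\mid S,c_i]-\mathbb E[\,\cdot\mid S]$ is an orthogonal projection. By (5),
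$$\big\|\mathbb E[x\mid S,c_i]-\mathbb E[x\mid S]\big\|_2\ge\theta-\theta r\sqrt\delta\ge\theta/2.$$
Pinsker's inequality gives $I(c_i;x\mid S)\ge\theta^2/8$.

Now let $x,x'\in W$ and $S\subseteq C$. Both conditional variances given $S$ are at least $1-\theta^2r^2\ge1/2$, and
$$|\mathrm{Cov}(x,x'\mid S)|\le P(C\in\mathcal R\mid S)+2\theta^2r^2 .$$
The mutual information of two binary variables is at most their $\chi^2$ divergence from independence, which is their squared correlation. Therefore
$$I(x;x'\mid S)\le8\delta+32\theta^4r^4\le\theta^2/16 .$$
So additions inside $W$ lose to the missing selector arcs. Additions inside $C$ have zero gain.

The selectors are also independent under $p$, so
$$I(c_i;x\mid S)-I(c_i;x)=I(c_i;S\mid x).$$
By faithfulness this is positive if $S\ne\emptyset$. Hence $c_i\to x$ is preferred to $x\to c_i$, strictly if $x$ has a parent and by the tie rule otherwise. The same identity shows that reversing a selector arc is never improving.

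Thus all arcs from $C$ to $W$ are added first. From then on, $c_i\to x$ can be reversed only if $Pa(x)=C$, and that reversal has negative gain.

The gain of a move inside $W$ is now $2^{-r}$ times the weighted sum of its gains in the components. Each of these gains is $-1$, $0$ or $1$ bit. By the choice of units, moves are compared by their gain in tier 1, then in tier 2, then in tier 3.

In a copy component, adding $x\to x'$ gains one bit exactly when both variables are in the copied set and $x'$ has no parent in it. A copy on two variables is unaffected by reversals. Call a component *saturated* if the current graph on $W$ is an I-map of it. No move has positive gain in a saturated component, and additions keep it saturated.

**Tier 1.** Suppose that the arcs inside $W$ are exactly $w_1\to\dots\to w_i$, with $i<s$. Adding $w_i\to w_{i+1}$ gains at least $3(s-i)+1$ units. An addition on a later consecutive pair gains at most $3(s-i)-1$. A move on any other pair gains at most $2$.

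For $i\ge2$, the opposite addition $w_{i+1}\to w_i$ gains one unit less, because $w_i$ already has a parent in $\{w_{i-1},w_i,w_{i+1}\}$. For $i=1$ the tie rule applies. So the whole path is built, and tier 1 is saturated. All possible additions inside $W$ now point forward, and the only reversible arcs inside $W$ are those of the path.

**Tier 2.** Each triple of this tier is a triangle of $\mathcal G(R_0,\emptyset)$, so every addition with positive gain in this tier is an arc of that graph. No triple contains both $y_{k-1}$ and $u$, so $y_{k-1}\to u$ is not such an addition.

The only path arc inside a triple is $t\to u$. While $y_{k-1}\to u$ is absent, reversing $t\to u$ loses a unit of tier 1, in the copy on $\{y_{k-1},t,u\}$. Hence the search makes additions with positive gain in tier 2 until none is left.

At that point every arc of (2) is present. A missing $q\to q'$ would gain in the copy on $\{q,q',y_0\}$, a missing $b\to t$ in the copy on $\{b,t,u\}$, and a missing $a\to u$ in the component $t=a+u$. Tier 2 is also saturated. In each copied triple the second and third variables have a parent in the triple, and in each parity triple $u$ has both $a$ and $t$ as parents.

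**Tier 3.** No move has positive gain in tiers 1 and 2, and reversals have zero gain in tier 3. Each missing adjacency of $\mathcal G^*$ gains one unit, and other additions gain none. These adjacencies are therefore added, pointing forward. Together with (2) and the selector arcs, they form exactly $\mathcal G(R_0,\emptyset)$.

**Forbidden pairs.** A pair is forbidden only if it is independent given the current parents of one member, excluding the other member. By faithfulness this never happens to a pair adjacent in $\mathcal G^*$. It does not happen to the pairs in (2) during the process above, for the following reasons.

- The variable $y_0$ is never a parent of a memory variable, so $q\leftarrow y_0\to q'$ is active.
- The variable $u$ is never a parent of $b$ or of $t$, so $b\leftarrow u\to t$ is active.
- The path $a\leftarrow y_0\to u$ is active given $Pa(a)$. It is also active given $Pa(u)$ until $u$ receives its first parent in $W$. That parent is $t$, and from then on $a\to t\leftarrow u$ is active.

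Every addition selected above is thus available to CHC, which also reaches $\mathcal G(R_0,\emptyset)$ by additions only. □
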